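# Reward Distance of Order $T^{1/4}$ in Jamming-resistant Spectrum Access with Equally Many Radios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the anti-jamming scheme of Wang, Su, Ren and Xing, a secondary sender and receiver learn separately which of $n$ channels to use. Its main theorem bounds the distance between the rewards of their best fixed strategies over $T$ slots by $O(k\sqrt{Tn\ln n/\varepsilon})$, where $k$ bounds the number of radios and $\varepsilon$ is the sensing probability. We halve the exponent of $T$ when both nodes have $k$ radios. At any fixed confidence level, our protocol has distance
$$O\big(k^{3/4}(T\ln n/n)^{1/4}+k\sqrt{n\ln n\ln T}\big)$$
against every adaptive jammer. It needs no shared secret, and each node keeps regret $O(\sqrt{knT\ln n})$ against arbitrary rewards. We prove a matching lower bound for protocols with this regret guarantee, when $k\le n/2$, $T$ is large, and any set of channels may be blocked.

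If the nodes have a common random string that the jammer does not read, the first term disappears and the throughput is within $O(\sqrt{knT\ln n})$ of that of the best fixed channels. Against a jammer that reads the string we give no throughput guarantee. We show that linear throughput is then incompatible with distance $o(\sqrt T)$.

## I. Introduction

Online learning lets the secondary users of a cognitive radio network find usable channels without a model of the primary users or of a jammer. Wang et al. [1] let a sender and a receiver each run a non-stochastic bandit algorithm. Each node then has its own best fixed strategy, which depends on what the other node did. Theorem 1 of [1] states that the rewards of these two strategies differ by at most $\frac{20k}{\sqrt\varepsilon}\sqrt{Tn\ln n}$ with high probability. The normalized distance thus vanishes at rate $T^{-1/2}$.

A small distance is of interest only together with a learning guarantee. Two nodes that never leave the same channels have distance zero, but neither can learn anything. The guarantee in [1] is that each node has small regret against arbitrary rewards. We call this *robustness* and retain it.

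The proof in [1] adds the two nodes' regret bounds. Worst-case regret grows like $\sqrt T$ [2], so no better bandit algorithm can improve the exponent along this route. We instead let the nodes follow a common schedule and leave it only for rare private *audits*. The audits provide robustness, and their effects on the two optimal rewards nearly cancel. Our contributions, stated for fixed $n$, $k$ and confidence level, are as follows.

1. For equally many radios, we obtain the normalized rate $O(T^{-3/4})$ against every adaptive jammer, with no dependence on $\varepsilon$. Each node has regret $O(\sqrt{knT\ln n})$, running time $O(knT)$ and memory $O(n)$ (Theorem 1).

2. If the schedule is driven by a random string that the jammer does not read, the same protocol has rate $O(\sqrt{\ln T}/T)$. It also delivers nearly as many packets as the best fixed set of channels (Theorem 2).

3. For $k\le n/2$ and unrestricted blocking, a regret guarantee $R$ forces distance $\Omega(k\sqrt{T\ln(n/k)/R})$ over a wide range of $R$ (Theorem 3). For long horizons this matches Theorem 1 in $T,n,k$ and $R$. We also show that a small distance limits the throughput against an informed jammer (Theorem 4).

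4. For unequal numbers of radios, a variant with a fixed schedule reduces the leading term of [1] by a factor of order at least $n$ (Theorem 5). We do not improve the exponent in that case.

Section II fixes the model and Section III reviews earlier work. Sections IV and V construct the protocol, Section VI analyzes it, and Section VII concludes.

## II. Problem Statement

### A. System Model

The channels form the set $[n]=\{1,\dots,n\}$. For a vector $v$, write $v(F)=\sum_{f\in F}v_f$ and $\mathrm{top}_k(v)=\max_{|F|=k}v(F)$.

In slot $t$ the sender picks a set $I^s_t$ of at most $k_s<n$ channels, and the receiver picks a set $I^r_t$ of at most $k_r<n$ channels. Unless stated otherwise, $k_s=k_r=k$.

Let $x_{f,t}=1$ if a packet would get through on channel $f$ were both nodes to pick it, and let $x_{f,t}=0$ otherwise. This vector accounts for primary users, jamming and sensing errors. In [1] the sender senses with probability $\varepsilon$ and is otherwise silent. We set $x_t=0$ in silent slots, so that they count for neither node nor for either benchmark.

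The successes are
$$y_{f,t}=x_{f,t}\mathbf 1[f\in I^s_t\cap I^r_t].$$
Acknowledgements (ACKs) are reliable, as in [1], so both nodes learn $y_t$. The reward that a channel offers to each node is
$$g^s_{f,t}=x_{f,t}\mathbf 1[f\in I^r_t],\qquad g^r_{f,t}=x_{f,t}\mathbf 1[f\in I^s_t].$$
Let $G^s_t$, $G^r_t$ and $X_t$ be the sums of the vectors $g^s_j$, $g^r_j$ and $x_j$ over $j\le t$. Let $\widehat G_t$ be the number of packets delivered up to slot $t$.

A protocol may use a common string $u=(u_1,\dots,u_T)\in[0,1)^T$. Each node draws its set with fresh private randomness, from a distribution determined by $u$, its own earlier sets and the earlier ACKs. The string need not be secret or random. In Theorem 1 it may be all zeros.

### B. Adversary Model

We call the rule that generates $x_t$ the *environment*, and consider two kinds.

(1) *Informed environment.* It knows the protocol, the whole string and everything that happened in earlier slots. It does not see the private randomness of the current slot. It may randomize and may block any set of channels.

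(2) *Blind environment.* The $u_t$ are independent and uniform, and $x_t$ is generated without access to $u_t,\dots,u_T$. In all other respects the environment is as in (1). The static, random, myopic and adaptive jammers specified in [1] do not consult such a string, so they are blind.

## III. Related Work

**Learning-based anti-jamming.** The protocol of [1] builds on the bandit algorithm of György et al. [3]. Later work, such as [4], treats the regret of a receiver in stochastic and adversarial regimes. We know of no earlier $o(\sqrt T)$ bound on the distance for robust nodes.

**Bandits with multiple plays.** Kale et al. [5] and Uchiya et al. [6] obtain expected regret $O(\sqrt{knT\ln(n/k)})$. Vural et al. [7] obtain $O(\sqrt{knT\ln(n/\delta)})$ with probability $1-\delta$. Bacchiocchi et al. [8] show that this order is optimal for $k=1$ against adaptive adversaries. Our nodes attain the order of [7], and we claim no novelty for it. Algorithm 1 combines capped exponential weights [5], [6], implicit exploration [9], [10], and systematic sampling [11].

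**Fast self-play with a fallback.** Following a cooperative protocol until a test fails is an established device in games [12]. Collina et al. [13] use a public protocol, private compliance tests and a bandit fallback. Bubeck and Slivkins [14] retest apparently inferior arms at a decaying rate. Our protocol uses these ideas in a game whose payoffs a third party changes adaptively, and it ties the test rates to the counts of acknowledged packets.

Two ingredients of our lower bound also have precedents. Hiding rewards in unexplored periods is used in [15], and switching an arm off after a fixed number of plays is used in [8].

## IV. Multi-channel Access with a Common Schedule

Fix $\delta\in(0,1/e]$ and put
$$\lambda=\ln\frac1\delta,\qquad \Lambda=\ln\frac n\delta,\qquad L=\ln\frac{2\binom nk}{\delta},\qquad R_0=\sqrt{knT\Lambda}.$$

**Algorithm 1: Schedule learner**

Set $\eta=\sqrt{k\Lambda/(nT)}$ and $p_{f,1}=k/n$. In slot $t$:

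1. Partition $[0,k)$ into consecutive half-open intervals of lengths $p_{1,t},\dots,p_{n,t}$. Let $C_t$ consist of the channels whose intervals contain one of $u_t,u_t+1,\dots,u_t+k-1$.
2. On receiving $y_t$, set $\hat\ell_{f,t}=\mathbf 1[f\in C_t](1-y_{f,t})/(p_{f,t}+\eta)$.
3. Set $p_{f,t+1}=\min\{1,c_tp_{f,t}e^{-\eta\hat\ell_{f,t}}\}$, where $c_t$ makes the entries sum to $k$.

We always have $|C_t|=k$. If $u_t$ is uniform, then $f\in C_t$ with probability $p_{f,t}$. We need the standard regret bound in a form that tolerates lost ACKs.

**Lemma 1.** Suppose that in each slot there is $h_t\in\{0,1\}^n$ such that $y_{f,t}\ge h_{f,t}$ for all $f\in C_t$, and $u_t$ is uniform given $h_t$ and the earlier slots. With probability at least $1-\delta$, for all $t\le T$ and all $k$-sets $F$,
$$\sum_{j\le t}h_j(F)-\sum_{j\le t}y_j(C_j)\le5R_0 .$$

*Proof:* If $h_{f,t}=1$, then $\hat\ell_{f,t}=0$. If $h_{f,t}=0$, the inequality $e^z\le1/(1-z)$ for $z<1$ shows that $e^{\eta\hat\ell_{f,t}}$ has conditional mean at most $1-p_{f,t}+(p_{f,t}+\eta)\le e^\eta$. So $\exp(\eta\sum_{j\le t}(\hat\ell_{f,j}-1+h_{f,j}))$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,
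$$\sum_{j\le t}\hat\ell_{f,j}\le\sum_{j\le t}(1-h_{f,j})+\Lambda/\eta\qquad\text{for all }f,t.\tag{1}$$

Step 3 is the projection onto $\{p\in[0,1]^n:p([n])=k\}$ in the divergence $\Phi(v,p)=\sum_f(v_f\ln(v_f/p_f)-v_f+p_f)$. Let $v$ be the indicator vector of $F$. The Pythagorean inequality and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
$$\Phi(v,p_{j+1})\le\Phi(v,p_j)+\eta\langle v-p_j,\hat\ell_j\rangle+\frac{\eta^2}2\sum_fp_{f,j}\hat\ell_{f,j}^2 .$$
Here $\Phi(v,p_1)\le k\Lambda$, $p_{f,j}\hat\ell_{f,j}\le1$, and $\langle p_j,\hat\ell_j\rangle=k-y_j(C_j)-\eta\hat\ell_j([n])$. Summing over $j$ yields
$$\sum_{j\le t}\big(k-y_j(C_j)\big)\le\sum_{j\le t}\hat\ell_j(F)+\frac{k\Lambda}\eta+\frac{3\eta}2\sum_{j\le t}\hat\ell_j([n]).$$
By (1), the difference in the lemma is at most $\frac72R_0+\frac32n\Lambda$. This suffices if $n\Lambda\le R_0$. Otherwise $kT=R_0^2/(n\Lambda)<R_0$, and the claim is trivial. ■

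**Discussion.** Two nodes that run Algorithm 1 on the same string always agree. They are not robust, because an opponent who knows the string can put all rewards outside $C_t$ without being noticed. The next section repairs this.

## V. Audited Opportunistic Spectrum Access

Let $Y_{f,t}=\sum_{j\le t}y_{f,j}\mathbf 1[f\in C_j]$ count the scheduled successes on channel $f$. Define the *slack* of $f$ as
$$\sigma_{f,t}=\min\{Y_t([n]\setminus F):\ |F|=k,\ f\in F\}.$$
Every fixed strategy containing $f$ has missed at least $\sigma_{f,t}$ of the delivered packets. A channel with large slack can therefore be checked less often. The protocol takes a regret budget $R\ge12R_0$.

**Algorithm 2: Audited multi-channel access, run by each node**

In slot $t$, as long as no alarm has been raised:

1. Obtain $C_t$ from Algorithm 1 run on the common string. Let $d_t\in C_t$ minimize $Y_{f,t-1}$ over $C_t$, with ties broken by index.
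2. For each $f\notin C_t$, set $\rho_{f,t}=8\lambda/(R+\sigma_{f,t-1})$. Lay half-open intervals of these lengths end to end, starting at $0$.
3. Draw a private uniform $\omega_t\in[0,1)$. If it lies in the interval of $f$, *audit* $f$ by using $(C_t\setminus\{d_t\})\cup\{f\}$. Otherwise use $C_t$.
4. Pass $y_t$ to Algorithm 1 and update $Y_t$. Call the slot a *surprise* if $y_{f,t}=1$ for some $f\notin C_t$.
5. If there have been more than $2\lambda$ surprises, raise the alarm.

After an alarm, the node uses the sets of a fresh copy of Algorithm 1, run on private uniform numbers.

Before the alarm, $C_t$, $d_t$, the rates and the surprise count depend only on the string and the ACKs. Both nodes therefore compute the same values.

We assume $T\ge8n\lambda$. Put $\rho=8\lambda/R$, which bounds all the rates. From $R\ge12R_0$ and $R_0^2\ge knT\lambda\ge8n^2\lambda^2$ we get
$$n\rho\le\tfrac14,\qquad nT\rho^2\le\tfrac\lambda2,\qquad knT\rho\le\tfrac23R_0,\qquad k\lambda\le R_0 .\tag{2}$$
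In particular, the intervals of Step 2 fit in $[0,1)$.

## VI. Performance Analysis

**Definition 1.** The *reward distance* at time $t$ is $|D_t|$, where
$$D_t=\mathrm{top}_{k_s}(G^s_t)-\mathrm{top}_{k_r}(G^r_t).$$
In the notation of [1], $D_T=G^{max}_T(s)-G^{max}_T(r)$.

**Definition 2.** Consider one node with $k$ radios. An opponent chooses $g_t\in\{0,1\}^n$, possibly at random, knowing the string and all earlier slots. The node picks $I_t$ and receives $y_{f,t}=g_{f,t}\mathbf 1[f\in I_t]$. The node is *$(R,\delta)$-robust* if, for every string and every opponent, its regret $\mathrm{top}_k(\sum_tg_t)-\sum_tg_t(I_t)$ is at most $R$ with probability at least $1-\delta$.

We use two standard tail bounds. Let $B_t\in\{0,1\}$ be adapted, with conditional means $\mu_t$. Each of the inequalities
$$\sum_tB_t\le2\sum_t\mu_t+a,\qquad\sum_t\mu_t\le2\sum_tB_t+2a\tag{3}$$
holds with probability at least $1-e^{-a}$. This is because $\exp\sum(B_t-2\mu_t)$ and $\exp\sum(\mu_t/2-B_t)$ are supermartingales.

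The second is Freedman's inequality [16]. Consider a martingale that starts at zero and has increments of absolute value at most $b$. The probability that it reaches $a$ while its predictable variance is at most $V$ is at most $\exp(-a^2/(2V+2ab/3))$.

**Theorem 1.** Let $k_s=k_r=k$, $T\ge8n\lambda$ and $R\ge12R_0$. Algorithm 2 has the following properties for every string.

(a) Each node is $(2R,3\delta)$-robust.

(b) In every informed environment, with probability at least $1-3\delta$,
$$\max_{t\le T}|D_t|\le7\sqrt{k\lambda L\Big(\frac TR+n\ln T\Big)} .$$

(c) Each node uses $O(knT)$ arithmetic operations and $O(n)$ working memory.

For fixed $\delta$ we have $L=O(k\ln(en/k))$. Taking $R=12R_0$ then gives the bounds in the abstract.

*Proof:* (a) Let $t_0$ be the slot in which the alarm is raised, or $T$ if there is none. A slot $t\le t_0$ is a surprise with conditional probability $\sum_{f\notin C_t}\rho_{f,t}g_{f,t}$. At most $2\lambda+1\le3\lambda$ of these slots are surprises. By (3), with probability at least $1-\delta$,
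$$\sum_{t\le t_0}\sum_{f\notin C_t}\rho_{f,t}g_{f,t}\le8\lambda .\tag{4}$$

Take any $k$-set $F$. For $f\in F$ and $t\le t_0$ we have $\sigma_{f,t-1}\le Y_{t_0}([n]\setminus F)$. Hence (4) implies
$$\sum_{t\le t_0}g_t(F\setminus C_t)\le R+Y_{t_0}([n]\setminus F).$$

By (2) and (3), with probability at least $1-\delta$ the node makes at most $2n\rho T+\lambda\le4R_0$ audits. Each audit gives up one scheduled channel, so
$$\sum_{t\le t_0}g_t(F\cap C_t)\le Y_{t_0}(F)+4R_0 .$$
The node has collected at least $Y_{t_0}([n])$. Adding the last two displays bounds its regret up to $t_0$ by $R+4R_0$.

For the remaining slots, Lemma 1 with $h_t=g_t$ gives regret at most $5R_0$ with conditional probability at least $1-\delta$. The total is at most $R+9R_0\le2R$.

(b) We analyze the run with the alarm disabled. A surprise requires both nodes to audit the same channel, which has conditional probability at most $n\rho^2$. By (2) and (3), with probability at least $1-\delta$ there are at most $2\lambda$ surprises. On that event this run coincides with the real one.

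Let $e_t=\mathbf 1[\min(\omega^s_t,\omega^r_t)<n\rho]$ and $N=\sum_te_t$. Neither node audits when $e_t=0$. By (2) and (3), with probability at least $1-\delta$,
$$kN\le4knT\rho+k\lambda\le4R_0 .\tag{5}$$

Fix a $k$-set $F$, and put $\phi_t(I)=x_t(F\cap I)-x_t(F\cap C_t)$. Then
$$\Delta_t:=g^s_t(F)-g^r_t(F)=\phi_t(I^r_t)-\phi_t(I^s_t).$$
Given the string, the earlier slots and $x_t$, the two terms on the right are independent and identically distributed in $\{-1,0,1\}$. So $\Delta_t$ is a martingale difference with $|\Delta_t|\le2$.

A term is nonzero only if an audit adds or drops a usable channel of $F$. The conditional variance of $\Delta_t$ is therefore at most $2(\alpha_t+\beta_t)$, where
$$\alpha_t=\sum_{f\in F\setminus C_t}x_{f,t}\rho_{f,t},\qquad\beta_t=\mathbf 1[d_t\in F]\,x_{d_t,t}\sum_{f\notin C_t}\rho_{f,t}.$$
Clearly $\sum_t\alpha_t\le8k\lambda T/R$.

To bound $\beta_t$, note that a $k$-set containing some $f\notin C_t$ omits a member of $C_t$. By the choice of $d_t$, this gives $\sigma_{f,t-1}\ge Y_{d_t,t-1}$. Thus
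$$\sum_{f\notin C_t}\rho_{f,t}\le\frac{8\lambda(n-k)}{R+Y_{d_t,t-1}} .$$
Fix $d\in F$, and let $t$ be the $j$th slot with $d_t=d$ and $x_{d,t}=1$. All but at most $N$ of the previous $j-1$ such slots were scheduled successes on $d$. Under (5), therefore,
$$R+Y_{d,t-1}\ge R-N+j-1\ge j+2 .$$
Since $\sum_{j\le T}1/(j+2)\le\ln T$, we obtain
$$\sum_t\beta_t\le8k(n-k)\lambda\ln T .\tag{6}$$

Put $v=k\lambda(T/R+n\ln T)$. Under (5), the predictable variance is at most $16v$ for every $F$. Apply Freedman's inequality with $b=2$, $V=16v$ and $a=\sqrt{32vL}+4L/3$. Each set and each sign fails with probability at most $e^{-L}$, for a total of $\delta$.

Also $L\le2n\lambda\le v$, so $a\le7\sqrt{vL}$. Outside the three failure events,
$$|D_t|\le\max_{|F|=k}|G^s_t(F)-G^r_t(F)|\le7\sqrt{vL}\qquad\text{for all }t\le T.$$

(c) If $Y_{(k)}$ is the $k$th largest entry of $Y_t$, then
$$\sigma_{f,t}=Y_t([n])-\mathrm{top}_k(Y_t)+\max\{0,Y_{(k)}-Y_{f,t}\}.$$
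At most $k$ weights are capped in Algorithm 1. So the slacks and $c_t$ can both be found with $O(k)$ scans of an array of length $n$. The other steps take $O(n)$ operations per slot. ■

The term $T/R$ comes from channels that stay usable while the schedule ignores them. A blind environment cannot keep this up, because the schedule learns.

**Theorem 2.** Under the assumptions of Theorem 1, let the environment be blind. With probability at least $1-4\delta$, for all $t\le T$,
$$|D_t|\le7\sqrt{kn\lambda L\ln T}\qquad\text{and}\qquad\widehat G_t\ge\mathrm{top}_k(X_t)-9R_0 .$$

The benchmark $\mathrm{top}_k(X_t)$ lets both nodes move to the best channels. It is at least as large as either node's own benchmark.

*Proof:* We keep the notation of the last proof and again disable the alarm. The vectors $h_t=(1-e_t)x_t$ satisfy the assumptions of Lemma 1. That lemma and (5) give
$$X_t(F)\le Y_t([n])+9R_0\qquad\text{for all }t\text{ and all }k\text{-sets }F.\tag{7}$$
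This proves the throughput bound.

Let $O_{f,t}$ count the slots $j\le t$ with $f\notin C_j$ and $x_{f,j}=1$. If $f\in F$, then $X_t(F)\ge Y_t(F)+O_{f,t}$. Inserting this in (7) and minimizing over $F\ni f$ gives
$$O_{f,t}\le\sigma_{f,t}+9R_0 .$$
If $t$ is the $j$th slot counted for $f$, it follows that $R+\sigma_{f,t-1}\ge j-1+3R_0\ge j+2$. Hence $\sum_t\alpha_t\le8k\lambda\ln T$.

Together with (6), this bounds the predictable variance by $16v$ with $v=kn\lambda\ln T$. We still have $L\le v$, so the last step of the proof of Theorem 1(b) applies. The four failure events are a false alarm and the failures of (5), Lemma 1 and Freedman's bound. ■

We next show that the term $T/R$ cannot be avoided in informed environments.

**Theorem 3.** There are absolute constants $c_1,c_2>0$ with the following property. Let $k_s=k\le n/2$, let $k_r$ be arbitrary, and let $\sqrt{nT}\le R\le T/(c_2\ln n)$. Take any string and any protocol whose receiver is $(R,10^{-4})$-robust. Then there is an informed environment, with $\varepsilon=1$ and no sensing errors, in which
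$$\mathbb P\Big[|D_T|\ge c_1k\sqrt{T\ln(n/k)/R}\Big]\ge\frac1{200}.$$

*Proof:* Put $\delta_0=10^{-4}$ and
$$T_1=\lfloor T/2\rfloor,\qquad W=\lfloor2R\rfloor+1,\qquad m=\Big\lfloor\frac T{110R}\Big\rfloor,$$
$$b=\max\{1,\lfloor\log_{11}(n/k)\rfloor\},\qquad\theta=\frac{\sqrt{bm}}8 .$$
If $c_2$ is large enough, then $m\ge\max\{256,8b\}$. Since $W\le3R$, $T_1\ge T/3$ and $nT\le R^2$, we also have
$$2mW\le T_1/6,\qquad4mW\le T-T_1,\qquad3nm\le R .$$
A *visit* to $f$ is a slot in which the receiver picks $f$. Write $A_f=G^s_{f,T}$, which counts the visits with $x_{f,t}=1$.

*The environment.* Phase 1 consists of the first $T_1$ slots. A channel is *quiet* in a slot if the sender's conditional probability of picking it is at most $3/4$. It is *open* if it is quiet and has had fewer than $m$ visits in its earlier open slots. On an open channel $x_{f,t}$ is an independent fair coin. On all other channels $x_{f,t}=0$.

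A visit to an open channel is *lone* if the sender is not on that channel. Let $\nu_f$ be the number of lone visits to $f$, and let $Z_f$ be the sum of $2x_{f,t}-1$ over them.

At the end of Phase 1, let $M$ be the $\lceil n/10\rceil$ channels with the largest $\nu_f$, with ties broken by index. Draw an independent uniform sign $\kappa$ and put
$$H=\{f\in M:\kappa Z_f\ge\theta\}.$$
Give quota $2m$ to the channels in $H$, quota $m$ to those outside $M$, and quota $0$ to those in $M\setminus H$. The remaining slots form Phase 2. There $x_{f,t}=1$ exactly when the number of earlier Phase 2 visits to $f$ is below its quota.

In every run, at most $3nm\le R$ packets are delivered.

*Step 1: robustness forces visits.* Suppose a rule selects a channel $f$ and marks slots, deciding on each slot before it is played. We claim that
$$\mathbb P[\,W\text{ slots are marked and none is a visit to }f\,]\le\delta_0 .\tag{8}$$
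Consider an opponent that simulates the sender and the environment. It gives the receiver the rewards $g^r_t$, except that $f$ has reward $1$ in marked slots. This run agrees with the original one until the receiver visits $f$ in a marked slot.

On the event in (8), the receiver thus collects at most $R$, while $f$ alone earns at least $W>2R$. Its regret exceeds $R$, which proves (8).

*Step 2: many channels have many lone visits.* In each slot at most $4k/3\le2n/3$ channels fail to be quiet. By averaging, at least $n/5$ channels have at least $T_1/6$ quiet slots in Phase 1.

Divide the quiet slots of a channel into consecutive blocks of length $W$. By (8) and Markov's inequality, the probability that more than $m$ of its first $2m$ blocks are complete and unvisited is at most $2\delta_0$. Outside this event, a channel with at least $T_1/6$ quiet slots receives $m$ visits while open.

The nodes randomize independently, so each such visit is lone with conditional probability at least $1/4$. By the Azuma–Hoeffding inequality, the probability of $m$ such visits with $\nu_f<m/8$ is at most $e^{-m/32}\le e^{-8}$.

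The expected number of channels with at least $T_1/6$ quiet slots and $\nu_f<m/8$ is therefore at most $n(2\delta_0+e^{-8})$. With probability at least $1-10(2\delta_0+e^{-8})\ge0.99$, there are at most $n/10$ of them. In that case
$$\nu_f\ge m/8\qquad\text{for all }f\in M .\tag{9}$$

*Step 3: $H$ is large with constant probability.* The coin at a lone visit enters no ACK. Changing such coins changes neither the chosen sets nor the ACKs of Phase 1. Given these sets and ACKs, the coins at lone visits are therefore independent and fair. Condition on sets and ACKs satisfying (9), and on $\kappa$.

A sum $S$ of $r$ fair signs has $\mathbb ES^4\le3r^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P[S\ge\sqrt r/2]\ge3/32>1/11$. For $f\in M$, split the lone visits into $b$ groups, each of size at least $m/(16b)$. Applying this estimate to each group shows that $\mathbb P[\kappa Z_f\ge\theta]\ge11^{-b}$.

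So $|H|$ is a sum of independent indicators, with mean
$$\mu\ge\lceil n/10\rceil11^{-b}\ge\max\{1/11,\ k/55\}.$$
By Paley–Zygmund again, $|H|>\mu/2$ with conditional probability at least $\mu/(4(1+\mu))\ge1/48$. Removing the conditioning gives $\mathbb P[|H|>k/110]\ge0.99/48$.

*Step 4: most quotas are filled.* Call a channel *neglected* if it has fewer than $2m$ visits in Phase 2. That phase contains $4m$ disjoint blocks of length $W$. By (8) and Markov's inequality, a fixed channel is neglected with probability at most $2\delta_0$. The same bound holds for a uniformly drawn member of $H$, where no slots are marked if $H$ is empty.

Let $\mathcal E$ be the event that $|H|>k/110$, at most $n/10$ channels are neglected, and at most half of $H$ is neglected. Two more uses of Markov's inequality give
$$\mathbb P[\mathcal E]\ge0.99/48-20\delta_0-4\delta_0>1/100 .$$

*Step 5: pairing the runs.* Fix the nodes' private randomness. Reverse $\kappa$ and flip the coins at all lone visits to channels in $M$. This leaves unchanged $M$, $H$, the positions of the lone visits, and all sets and ACKs of both phases. The map is thus a measure-preserving involution that preserves $\mathcal E$. It also preserves $G^r_T$, since the sender is absent at a lone visit.

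Take a pair of runs in $\mathcal E$. Let $A$ belong to the run with $\kappa=1$ and $A'$ to the other. Then $A_f-A'_f\ge\theta$ on $H$, and $A_f=A'_f$ outside $M$. The quotas give the following bounds:

- $A'_f\le m$ on $M\setminus H$, and $A'_f\le2m$ outside $M$.
- $A'_f\ge m$ for each non-neglected $f\notin M$.
- $A'_f\ge2m$ for each non-neglected $f\in H$.

Order the channels by decreasing $A'_f$. Break ties by placing non-neglected members of $H$ first and members of $M\setminus H$ last. Let $F$ be the first $k$ channels.

There are at least $n-\lceil n/10\rceil-\lfloor n/10\rfloor\ge n/2\ge k$ non-neglected channels outside $M$, so $F$ avoids $M\setminus H$. Every non-neglected member of $H$ precedes all channels outside $H$, so $|F\cap H|\ge\min\{k,|H|/2\}\ge k/220$. Therefore
$$\mathrm{top}_k(A)\ge A(F)\ge\mathrm{top}_k(A')+k\theta/220 .$$
At least one run of the pair has $|D_T|\ge k\theta/440$. This event consequently has probability at least $\mathbb P[\mathcal E]/2\ge1/200$. Finally, $b\ge\frac12\log_{11}(n/k)$ and $m\ge T/(220R)$, which gives the stated bound. ■

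**Corollary.** Let $k_s=k_r=k\le n/2$, $\delta=10^{-4}/3$, and $24R_0\le R\le T/(c_2n\ln T)$. Among protocols with $(R,10^{-4})$-robust nodes, the least bound on $|D_T|$ that holds with probability $1-10^{-4}$ in every informed environment is
$$\Theta\Big(k\sqrt{T\ln(n/k)/R}\Big),$$
with absolute constants.

*Proof:* Apply Theorem 1 with budget $R/2$. Here $L=O(k\ln(n/k))$ and $n\ln T=O(T/R)$, which gives the upper bound. Theorem 3 gives the lower bound. ■

Theorem 1 promises no throughput, since an informed jammer can block the schedule. The next result shows that every protocol with a small distance has a limitation of this kind.

**Theorem 4.** Let $\varepsilon=1$, with no sensing errors. Let each channel be idle with probability $1/2$, independently across channels and slots. Let an informed jammer block the channels that the sender picks with conditional probability above $1/2$; there are fewer than $2k_s$ of them. For every protocol and all $z\ge0$ and $g>0$,
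$$\mathbb P\big[\widehat G_T\ge g,\ |D_T|\le z\big]\le\frac{4n^{3/2}(z+1)}{\sqrt g}.$$

*Proof:* Put $a=\lceil g/n\rceil$. Define $A_f$, lone visits and $\nu_f$ as before, with unjammed channels in place of open ones. If $\widehat G_T\ge g$, a channel maximizing $A_f$ has at least $a$ unjammed visits.

Each unjammed visit is lone with conditional probability at least $1/2$. For a fixed $f$, the probability of at least $a$ such visits with $\nu_f<a/4$ is at most $e^{-a/8}\le2/\sqrt a$.

Now condition on all sets, all ACKs, and all channel states except those at lone visits to $f$. Then $A_f$ is a constant plus a $\mathrm{Bin}(\nu_f,1/2)$ variable, whose atoms are at most $1/\sqrt{\nu_f}$. When $f$ maximizes $A$,
$$D_T=A_f+\mathrm{top}_{k_s-1}\big((A_{f'})_{f'\ne f}\big)-\mathrm{top}_{k_r}(G^r_T),$$
and the conditioning fixes the last two terms. If $\nu_f\ge a/4$, the probability that $f$ is a maximizer and $|D_T|\le z$ is thus at most $2(2z+1)/\sqrt a$. Summing both bounds over $f$ completes the proof. ■

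It remains to treat unequal numbers of radios. Put $k=\min\{k_s,k_r\}$ and $K=\max\{k_s,k_r\}$, and compute $R_0$ with $K$ in place of $k$. Modify Algorithm 2 so that $C_t$ is a fixed $k$-set $C$ and all audit rates equal $\rho$. Surplus radios stay idle until an alarm. After an alarm each node runs Algorithm 1 with its own number of radios.

**Theorem 5.** Let $T\ge8n\lambda$ and $R\ge12R_0$. In the modified protocol each node is $(2R,3\delta)$-robust. In every informed environment, with probability at least $1-3\delta$,
$$|D_T|\le(K-k)\Big(\frac{16\lambda T}R+\ln n\Big)+6\sqrt{\frac{n\lambda LT}R}+3L .$$

*Proof:* With constant rates, (4) bounds the total reward outside $C$ up to the alarm by $R$. The rest of the proof of Theorem 1(a) is unchanged.

For the distance, disable the alarm as before, at a cost of $\delta$. A node audits with probability at most $n\rho$, so $\Delta_t$ has conditional variance at most $2n\rho$. By Freedman's inequality, with probability at least $1-\delta$,
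$$|\mathrm{top}_k(G^s_T)-\mathrm{top}_k(G^r_T)|\le2\sqrt{n\rho TL}+4L/3 .$$

By symmetry, assume $k_s=K$. Every $K$-set splits into a $k$-set and a set $F'$ of $K-k$ channels outside $C$. The quantity $G^s_T(F')$ is at most the number of the receiver's audits in $F'$. By (3) and a union bound over at most $n^{K-k}$ sets, with probability at least $1-\delta$ every such $F'$ satisfies
$$G^s_T(F')\le(K-k)(2\rho T+\ln n)+\lambda .$$
This bounds the nonnegative difference $\mathrm{top}_K(G^s_T)-\mathrm{top}_k(G^s_T)$. Adding the two estimates and using $\lambda\le L$ proves the claim. ■

**Discussion.** At $R=12R_0$, the $\sqrt T$ term in Theorem 5 is at most $\frac43(K-k)\sqrt{\lambda T/(Kn)}$, compared with $20K\sqrt{Tn\ln n/\varepsilon}$ in [1]. This variant has no counterpart of Theorem 2, since its schedule does not learn.

## VII. Conclusion

For nodes with equally many radios, the normalized reward distance can vanish at rate $T^{-3/4}$ while each node keeps $O(\sqrt T)$ regret against arbitrary rewards. For $k\le n/2$, this rate is optimal among such protocols in informed environments with unrestricted blocking. In blind environments the same protocol attains rate $\sqrt{\ln T}/T$ and nearly the throughput of the best fixed channels. The optimal exponent for unequal numbers of radios is not settled here.
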